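\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\DN}{\Delta^{\mathrm{NES}}}
\newcommand{\DC}{\Delta^{\mathrm{CH}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof that consensus hopping and natural evolution strategies are inexact gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus hopping (CH) and natural evolution strategies (NES) optimize a function by evaluating it at Gaussian samples around the current iterate. Roith, Bungert and Wacker showed that, with infinitely many samples, both methods take a gradient step of size $\tau$ up to an error of order $\tau^{3/2}$. We prove this in a few lines, using only Gaussian integration by parts and the Cauchy--Schwarz inequality. The argument needs no Taylor expansion, Poincar\'e inequality or proximal point. It gives explicit constants and holds for every step size and every temperature.

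\par\vskip\baselineskip\noindent
\textbf{Keywords}: consensus hopping, natural evolution strategies, Stein's identity, gradient-free optimization\\
\textbf{AMS Subject Classification}: 65K10, 90C26, 90C56
\end{abstract}

\section{Introduction}

\subsection{Optimization with Gaussian samples}

Let $f:\R^d\to\R$ be an objective function which we can evaluate but whose gradient is unavailable. A typical example is the loss in a closed-box adversarial attack \cite{ilyas,RBW}. Two methods for this setting evaluate $f$ at points $x+\sigma\xi$, where $x$ is the current iterate, $\sigma>0$, and $\xi$ is drawn from the standard normal distribution $\pi=\mathcal{N}(0,\mathbb{I}_{d\times d})$.

The Gaussian natural evolution strategy \cite{wierstra} seeks a maximum of $f$ and weights each direction $\xi$ by the function value. Consensus hopping \cite{riedl}, which derives from consensus-based optimization \cite{pinnau}, seeks a minimum and uses normalized exponential weights. In the mean-field limit of infinitely many samples, the two methods move $x$ by
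\begin{align}
\DN(x)&:=\eta\sigma\int f(x+\sigma\xi)\,\xi\de\pi(\xi),\tag{NES}\label{eq:NES}\\
\DC(x)&:=\sigma\,\frac{\int \exp(-\alpha f(x+\sigma\xi))\,\xi\de\pi(\xi)}{\int \exp(-\alpha f(x+\sigma\xi))\de\pi(\xi)},\tag{CH}\label{eq:CH}
\end{align}
with a learning rate $\eta>0$ and an inverse temperature $\alpha>0$, respectively.

\subsection{Comparing the updates with a gradient step}

We call $f$ \emph{$L$-smooth} if it is differentiable and $\nabla f$ is $L$-Lipschitz in the Euclidean norm $\abs{\cdot}$, where $L>0$. The main theoretical result of Roith, Bungert and Wacker \cite[Prop.~2.1]{RBW} states that, for such $f$ and $0<\tau\ll1$,
\begin{align}
\DN(x)&=\tau\nabla f(x)+O\left(\sqrt{\tau^3/\eta}\right)&&\text{if }\sigma^2=\tau/\eta,\label{eq:RBW1}\\
\DC(x)&=-\tau\nabla f(x)+O\left(\sqrt{\tau^3\alpha}+\sqrt{\tau^3/\alpha}\right)&&\text{if }\sigma^2=\tau/\alpha\text{ and }\nabla f\text{ is bounded}.\label{eq:RBW2}
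\end{align}
The implied constants depend on $d$, $L$ and the bound on $\nabla f$. The first estimate is well known from Gaussian smoothing \cite{nesterov,berahas}. The work lies in the second, for which we know of the following approaches.

\paragraph{Taylor expansion} The proof in \cite{RBW} expands $f$ for \eqref{eq:RBW1}. For \eqref{eq:RBW2} it expands the exponential weight, integrates numerator and denominator separately, and expands their quotient under the condition $\tau(\alpha+1)\ll1$. The remainder of the exponential is not $O(\abs{\xi}^2)$ uniformly in $\xi$, even for linear $f$, so a detailed version also needs an estimate for large $\xi$.

\paragraph{Poincar\'e inequalities} The point $x+\DC(x)$ is also known as the Hamilton--Jacobi or soft proximal point \cite{osher}. Naldi, Labarri\`ere, Molinari and Villa \cite[Thm.~3.5, Prop.~3.6(i)]{naldi} study it through a Poincar\'e inequality for the reweighted Gaussian measure. Under their standing assumptions on $f$, and for $\tau L<1$, their result reads
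\begin{align*}
\abs{\DC(x)+\tau\nabla f(x)}\leq \tau L\abs{\DC(x)}+L\sqrt{\frac{d\tau^3}{\alpha(1-\tau L)}}.
\end{align*}
This yields \eqref{eq:RBW2} and is the earlier estimate closest to ours.

\paragraph{Proximal points} Riedl, Klock, Geldhauser and Fornasier \cite{riedl} compare CH with the proximal point method by a quantitative Laplace principle. Morales, P\'erez-Aros and Vilches \cite[Thm.~3.1, Rem.~3.2]{morales} use the divergence theorem and strong convexity of the proximal problem to bound the second moment of the reweighted measure about the proximal point. Their theorem covers nonsmooth weakly convex functions. For fixed $\alpha$ it gives an error of order $\tau^{1/2}$, so it does not yield \eqref{eq:RBW2} on its own.

\subsection{Contribution and outline}

We derive \eqref{eq:RBW1} and \eqref{eq:RBW2} by inserting three test functions into Stein's identity \cite{stein}. There are two steps.

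\paragraph{From function values to gradients} The first two test functions show that each update is an exact average of $\pm\tau\nabla f$ around $x$. This removes the quotient in \eqref{eq:CH}. The representation is not new: it appears in \cite[Rem.~2.6]{RBW} as an interpretation of the methods, though it is not used in the proof there. For NES, our argument is the standard one, see \cite{berahas}.

\paragraph{From gradients to one moment} Since $\nabla f$ is Lipschitz, it remains to bound the mean distance of the reweighted samples from $x$. The third test function does this. Such moment identities are classical for Gibbs measures, and one is used in \cite{morales}. Our simplification is to center it at $x$ itself. Then the Cauchy--Schwarz inequality replaces both strong convexity and the Poincar\'e inequality, and no restriction on $\tau$ or $\alpha$ arises.

\medskip
The complete proof is in Section~\ref{sec:stein} and Section~\ref{sec:main}. In Section~\ref{sec:conv} we also recover the convergence to stationarity from \cite[Cor.~2.4]{RBW}.

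\section{Consensus hopping and NES as gradient methods}

We first recall Stein's identity, then prove the comparison result, and finally apply it along the iterations.

\subsection{Gaussian integration by parts}\label{sec:stein}

\begin{lemma}[Stein's identity]\label{lem:stein}
Let $u\in C^1(\R^d)$ satisfy $\abs{u(\xi)}+\abs{\nabla u(\xi)}\leq C\exp(\theta\abs{\xi}^2/2)$ for some $C>0$ and $\theta<1$. Then
\begin{align*}
\int \xi_i\,u\de\pi=\int\partial_i u\de\pi,\qquad i=1,\dots,d.
\end{align*}
\end{lemma}
\begin{proof}
The density $\varphi$ of $\pi$ satisfies $\partial_i(u\varphi)=(\partial_iu-\xi_iu)\varphi$. Both terms on the right are integrable and $u\varphi$ vanishes at infinity, so the integral of this expression is zero.
\end{proof}

\subsection{The comparison result}\label{sec:main}

\begin{proposition}\label{prop:main}
Let $f$ be $L$-smooth, $x\in\R^d$ and $\tau,\eta,\alpha>0$. For $\sigma^2=\tau/\eta$ we have
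\begin{align}\label{eq:main1}
\abs{\DN(x)-\tau\nabla f(x)}\leq L\sqrt{d\tau^3/\eta}.
\end{align}
If moreover $\abs{\nabla f}\leq G$ on $\R^d$, then for $\sigma^2=\tau/\alpha$ we have
\begin{align}\label{eq:main2}
\abs{\DC(x)+\tau\nabla f(x)}\leq L\sqrt{d\tau^3/\alpha}+LG\tau^2.
\end{align}
\end{proposition}

\begin{proof}
Set $g(\xi):=\nabla f(x+\sigma\xi)$, so that $\abs{g(\xi)-g(0)}\leq L\sigma\abs{\xi}$. The function $u=f(x+\sigma\,\cdot\,)$ and its gradient $\sigma g$ grow polynomially. Hence Lemma~\ref{lem:stein} gives $\DN(x)=\tau\int g\de\pi$, and \eqref{eq:main1} follows from
\begin{align*}
\abs{\DN(x)-\tau\nabla f(x)}\leq\tau L\sigma\int\abs{\xi}\de\pi\leq\tau L\sigma\sqrt d.
\end{align*}
For CH, let $w$ be the multiple of $\exp(-\alpha f(x+\sigma\,\cdot\,))$ for which $\rho:=w\pi$ is a probability measure, and let $\norm{\cdot}$ be the norm of $L^2(\rho)$. We have $\nabla w=-\alpha\sigma gw$ and $w(\xi)\leq w(0)e^{\alpha\sigma G\abs{\xi}}$, so Lemma~\ref{lem:stein} applies to $u=w$ and to $u=\xi_iw$. Summing over $i$ in the second case, we get
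\begin{align*}
\DC(x)=\sigma\int\xi\de\rho=-\tau\int g\de\rho,
\qquad
\norm{\xi}^2=d-\alpha\sigma\int\langle\xi,g\rangle\de\rho\leq d+\alpha\sigma\norm{g}\norm{\xi}.
\end{align*}
The quadratic inequality implies $\norm{\xi}\leq\sqrt d+\alpha\sigma\norm{g}$. Therefore
\begin{align}\label{eq:chain}
\abs{\DC(x)+\tau\nabla f(x)}\leq\tau\norm{g-g(0)}\leq\tau L\sigma\norm{\xi}\leq\tau L\left(\sigma\sqrt d+\tau\norm{g}\right),
\end{align}
and $\norm{g}\leq G$ gives \eqref{eq:main2}.
\end{proof}

The proposition contains all of \cite[Prop.~2.1]{RBW}. Indeed, \eqref{eq:main1} is \eqref{eq:RBW1}, and \eqref{eq:main2} implies \eqref{eq:RBW2} for all $\tau\leq1$ and $\alpha>0$, since
\begin{align*}
\tau^2\leq\tau^{3/2}\leq\tfrac12\left(\sqrt{\tau^3\alpha}+\sqrt{\tau^3/\alpha}\right).
\end{align*}
Unlike the error term in \eqref{eq:RBW2}, the bound \eqref{eq:main2} does not grow as $\alpha\to\infty$.

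\subsection{Convergence to stationarity}\label{sec:conv}

Nothing in this subsection is needed for Proposition~\ref{prop:main}. We first note that, as with the estimate of \cite{naldi}, the bound on $\nabla f$ can be dropped for small steps.

\begin{corollary}\label{cor:unbounded}
Let $f$ be $L$-smooth, $\tau L<1$ and $\sigma^2=\tau/\alpha$. Then
\begin{align*}
\abs{\DC(x)+\tau\nabla f(x)}\leq\frac{\tau L}{1-\tau L}\left(\sigma\sqrt d+\tau\abs{\nabla f(x)}\right).
\end{align*}
\end{corollary}
\begin{proof}
By $L$-smoothness, $\exp(-\alpha f(x+\sigma\xi))$ is at most a constant times $\exp\big(\alpha\sigma\abs{\nabla f(x)}\abs{\xi}+\tau L\abs{\xi}^2/2\big)$. Since $\tau L<1$ and $g$ grows at most linearly, $\rho$ is well defined, $\norm{\xi}$ and $\norm{g}$ are finite, and Lemma~\ref{lem:stein} still applies to $w$ and $\xi_iw$. Thus \eqref{eq:chain} holds. Insert $\norm{g}\leq\abs{\nabla f(x)}+\norm{g-g(0)}$ into its last term and solve for $\norm{g-g(0)}$.
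\end{proof}

The convergence rate now follows from the usual argument for gradient descent with a bias, see for example \cite{ajalloeian}.

\begin{corollary}\label{cor:conv}
Let $f$ be $L$-smooth, $z_1\in\R^d$ and $0<\tau_k\leq\frac{1}{4L}$ for all $k$. Consider either
\begin{itemize}
\item $z_{k+1}=z_k+\DC(z_k)$, and set $h:=f$ and $\beta:=\alpha$, or
\item $z_{k+1}=z_k+\DN(z_k)$, and set $h:=-f$ and $\beta:=\eta$,
\end{itemize}
where step $k$ uses the variance $\sigma_k^2=\tau_k/\beta$. If $h$ is bounded from below, then for every $K\geq1$
\begin{align*}
\min_{k=1,\dots,K}\abs{\nabla f(z_k)}^2\leq4\,\frac{h(z_1)-\inf h+2dL^2\beta^{-1}\sum_{k=1}^K\tau_k^2}{\sum_{k=1}^K\tau_k}.
\end{align*}
\end{corollary}
\begin{proof}
Write $z_{k+1}=z_k-\tau_kv_k$ and $p_k:=\nabla h(z_k)$. By Corollary~\ref{cor:unbounded} for CH and by \eqref{eq:main1} for NES,
\begin{align*}
\abs{v_k-p_k}^2\leq\left(\tfrac43L\sigma_k\sqrt d+\tfrac13\abs{p_k}\right)^2\leq4dL^2\sigma_k^2+\tfrac12\abs{p_k}^2.
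\end{align*}
Since $h$ is $L$-smooth and $\tau_kL\leq1$, it follows that
\begin{align*}
h(z_{k+1})-h(z_k)
\leq-\tau_k\langle p_k,v_k\rangle+\frac{\tau_k}{2}\abs{v_k}^2
=\frac{\tau_k}{2}\left(\abs{v_k-p_k}^2-\abs{p_k}^2\right)
\leq\frac{2dL^2}{\beta}\tau_k^2-\frac{\tau_k}{4}\abs{p_k}^2.
\end{align*}
Summing over $k=1,\dots,K$ proves the claim.
\end{proof}

\begin{remark}
For fixed $d$ and $\beta$ this is the rate in \cite[Cor.~2.4]{RBW}, here without a bound on $\nabla f$. The step size condition is printed in \cite[Prop.~2.2]{RBW} as $\tau_k\leq\max\{\frac1{4L},1\}$, but the proof there uses $\tau_k\leq\frac1{4L}$, as we do.
\end{remark}

\section{Conclusion and outlook}

We showed that the comparison of CH and NES with a gradient step follows from Stein's identity alone. The identity turns both updates into averaged gradients, and it also bounds the radius over which CH averages. Like the result of \cite{RBW}, ours concerns the mean-field updates. With finitely many samples one must control the Monte Carlo error as well, and we refer to \cite{naldi} for results of this kind for CH.

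\begin{thebibliography}{99}

\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich.
\emph{On the convergence of SGD with biased gradients}.
arXiv:2008.00051, 2020.

\bibitem{berahas}
A.~S. Berahas, L.~Cao, K.~Choromanski and K.~Scheinberg.
\emph{A theoretical and empirical comparison of gradient approximations in derivative-free optimization}.
Found. Comput. Math. 22 (2022). arXiv:1905.01332.

\bibitem{ilyas}
A.~Ilyas, L.~Engstrom, A.~Athalye and J.~Lin.
\emph{Black-box adversarial attacks with limited queries and information}.
International Conference on Machine Learning, 2018.

\bibitem{morales}
D.~Morales, P.~P\'erez-Aros and E.~Vilches.
\emph{Convergence rates for stochastic proximal and projection estimators}.
arXiv:2602.06750, 2026.

\bibitem{naldi}
E.~Naldi, H.~Labarri\`ere, C.~Molinari and S.~Villa.
\emph{Convergence of zeroth-order proximal point algorithms in the high-temperature regime}.
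arXiv:2605.11929, 2026.

\bibitem{nesterov}
Y.~Nesterov and V.~Spokoiny.
\emph{Random gradient-free minimization of convex functions}.
Found. Comput. Math. 17 (2017).

\bibitem{osher}
S.~Osher, H.~Heaton and S.~Wu Fung.
\emph{A Hamilton--Jacobi-based proximal operator}.
Proc. Natl. Acad. Sci. USA 120 (2023).

\bibitem{pinnau}
R.~Pinnau, C.~Totzeck, O.~Tse and S.~Martin.
\emph{A consensus-based model for global optimization and its mean-field limit}.
Math. Models Methods Appl. Sci. 27 (2017).

\bibitem{riedl}
K.~Riedl, T.~Klock, C.~Geldhauser and M.~Fornasier.
\emph{Gradient is all you need? How consensus-based optimization can be interpreted as a stochastic relaxation of gradient descent}.
arXiv:2306.09778, 2023.

\bibitem{RBW}
T.~Roith, L.~Bungert and P.~Wacker.
\emph{Consensus-based optimization for closed-box adversarial attacks and a connection to evolution strategies}.
arXiv:2506.24048, 2025. Numbering refers to the version of September 2026.

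\bibitem{stein}
C.~M. Stein.
\emph{Estimation of the mean of a multivariate normal distribution}.
Ann. Statist. 9 (1981).

\bibitem{wierstra}
D.~Wierstra, T.~Schaul, T.~Glasmachers, Y.~Sun, J.~Peters and J.~Schmidhuber.
\emph{Natural evolution strategies}.
J. Mach. Learn. Res. 15 (2014).

\end{thebibliography}

\end{document}
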